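# How Much Does a Small VC-Dimension Help a Self-Directed Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David and Eiron constructed concept classes of fixed VC-dimension on which a self-directed learner makes arbitrarily many mistakes, about $0.63\log_2|\mathcal C|$. We determine how far this separation can be pushed. Arbitrarily large classes of VC-dimension at most $d$ force $(1-O(\frac{\log d}{d}))\log_2|\mathcal C|$ mistakes, even though two examples suffice to teach each concept. Conversely, every class of VC-dimension $d$ can be learned with $(1-\frac1{25d})\log_2|\mathcal C|+1$ mistakes. For randomized learners the logarithmic gap disappears: the optimal coefficient of $\log_2|\mathcal C|$ is $\frac12-\Theta(\frac1d)$.

We also bound the cost of learning in terms of the number $N$ of instances. In particular, for every fixed teacher-directed complexity $t\ge2$, the largest possible self-directed complexity is $(t-o(1))\log_2N$.

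**Keywords:** self-directed learning, VC-dimension, Halving algorithm, teacher-directed learning, randomized learning

## 1. Introduction

In the mistake-bound model of Littlestone (1988), a learner guesses the labels of instances one at a time, is told the truth after each guess, and pays for its wrong guesses. The labels come from an unknown member of a known class $\mathcal C$. We compare three ways of selecting the instances:

- In the *on-line* model an adversary selects them.
- In the *self-directed* model (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994) the learner selects them, using the labels it has already seen.
- In the *teacher-directed* model (Goldman, Rivest, & Schapire, 1993; Goldman & Kearns, 1995) a teacher who knows the target selects examples that identify it, and every example is counted.

We write $M_{\text{on-line}}$, $M_{\rm sd}$ and $M_{\rm td}$ for the optimal worst-case costs. Logarithms are to base 2. The Halving algorithm gives $M_{\rm sd}(\mathcal C)\le M_{\text{on-line}}(\mathcal C)\le\log|\mathcal C|$. For an on-line learner a small VC-dimension does not improve this bound, since thresholds on a line attain it up to rounding.

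The main theorem of Ben-David & Eiron (1998) says that no function of the VC-dimension bounds $M_{\rm sd}$. For $d\ge3$ they force $n+d$ mistakes using $3^n2^d$ concepts, with VC-dimension $d$ and $M_{\rm td}=d+1$. As $n$ grows, this is a fraction $1/\log3\approx0.63$ of the Halving bound, whatever the value of $d$. Kuhlmann (1999) extended the separation to intersection-closed classes of VC-dimension 2, and showed that one mistake suffices in VC-dimension 1 (see also Doliwa, Fan, Simon, & Zilles, 2014). Devale, Phillips, & Ramaswami (2026) adapted his construction to learning with partial feedback. Devulapalli & Hanneke (2024) characterized $M_{\rm sd}$ by a labelling game. As far as we know, it has remained undecided whether classes of bounded VC-dimension can approach the Halving bound, and whether they can attain it.

We show that they can approach it but cannot attain it. Let $s(n,d)$ be the least size of a class with VC-dimension at most $d$ and $M_{\rm sd}\ge n$. Our main result, proved in Section 3, is that for all $n\ge1$ and $d\ge3$,
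$$2^n\,(9/8)^{\lfloor n/(4d)\rfloor}\ \le\ s(n,d)\ \le\ 2^n\,(d+1)^{\lceil n/d\rceil}.$$
Hence the largest limiting value of $M_{\rm sd}(\mathcal C)/\log|\mathcal C|$ at VC-dimension $d$ lies between $1-\frac{\log(d+1)}d$ and $1-\frac1{25d}$. The right inequality uses the recursion of Ben-David and Eiron with new matrices. The left inequality rests on an exchange argument. If a class is nearly as small as its mistake bound permits, then changing one answer of the adversary usually leaves the set of useful later queries unchanged, and this forces a large VC-dimension.

Section 3 also considers the size $N$ of the domain. Halving and Sauer's lemma (Sauer, 1972) give $M_{\rm sd}\le d\log(eN/d)$ for $N\ge d$. Products of the classes of Ben-David and Eiron give a lower bound with leading term $0.21\,d\log(N/d)$. We raise this constant to $\frac12-o(1)$ for large $d$ and $N$ up to doubly exponential in $d$.

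In Section 4 we make the separation from teacher-directed learning asymptotically optimal. In Section 5 we turn to randomized learners, for whom the saving due to the VC-dimension can be determined up to a constant factor.

## 2. Preliminaries

### 2.1. Basic definitions

A concept class is a set $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, where the domain $\mathcal X$ is finite. We fix an order on $\mathcal X$, so that we may speak of the first point with a given property. We write $[m]=\{1,\dots,m\}$.

A *self-directed learner* repeatedly chooses a new point, predicts its label, and receives the label given to it by the target. We call such a step a *query*. The learner continues until it has queried all of $\mathcal X$. The least worst-case number of mistakes of a deterministic learner is $M_{\rm sd}(\mathcal C)$, and we set $M_{\rm sd}(\emptyset)=-1$. Passing to a subclass cannot increase $M_{\rm sd}$.

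The *teacher-directed complexity* $M_{\rm td}(\mathcal C)$ is the least $t$ such that every concept is the only member of $\mathcal C$ consistent with some set of at most $t$ labeled points. A set is *shattered* if $\mathcal C$ realizes all of its labelings, and $VCdim(\mathcal C)$ is the largest size of a shattered set.

### 2.2. Splits and decision trees

For $U\subseteq\mathcal C$ and $x\in\mathcal X$, the two *sides of $U$ along $x$* are $\{c\in U:c(x)=0\}$ and $\{c\in U:c(x)=1\}$. The next lemma is implicit in the known characterizations of $M_{\rm sd}$. Its first part expresses the learner's freedom to choose the point.

**Lemma 1.** *Let $M_{\rm sd}(U)\ge r\ge1$.*

1. *Along every point, either one side of $U$ has $M_{\rm sd}\ge r$, or both sides have $M_{\rm sd}\ge r-1$.*
2. *Along some point, both sides of $U$ have $M_{\rm sd}\ge r-1$.*

**Proof:** If part 1 fails at $x$, one side has cost at most $r-1$ and the other at most $r-2$. A learner that queries $x$ and predicts the label of the former side makes at most $r-1$ mistakes in all, a contradiction.

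For part 2, take an inclusion-minimal $U'\subseteq U$ with $M_{\rm sd}(U')\ge r$. It has at least two members. Apply part 1 to $U'$ and a point on which they differ. Minimality excludes the first alternative. □

A *decision tree* has points at its internal nodes and branches on their labels. Two of its leaves are *neighbors* if their paths query the same points in the same order, and the answers differ in exactly one position.

We use the following theorem of Haussler, Littlestone, & Warmuth (1994): a set $V\subseteq\{0,1\}^K$ of VC-dimension at most $d$ contains at most $d|V|$ pairs at Hamming distance 1.

**Lemma 2.** *Let $VCdim(\mathcal C)\le d$, and let $L$ be a set of leaves of a decision tree, each reached by some concept of $\mathcal C$. Then $L$ contains at most $d|L|$ pairs of neighbors.*

**Proof:** Group the leaves by their sequence of queried points. The answer vectors of a group belong to the restriction of $\mathcal C$ to those points. Apply the cited theorem to each group and add. □

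## 3. Self-directed complexity at a given VC-dimension

### 3.1. Classes that approach the Halving bound

The following is the recursive construction of Ben-David & Eiron (1998), with arbitrary matrices in place of their $3\times3$ matrix and with a different base case.

**Definition 1.** Let $A_1,\dots,A_\ell$ be square binary matrices, where the rows and columns of $A_t$ are indexed by $I_t$. Let $I=I_1\times\dots\times I_\ell$. The class $\mathcal C(A_1,\dots,A_\ell)$ has domain $I\times\{0,1\}$ and one concept $c_\theta$ for each $\theta\in I$:
$$c_\theta(x,z)=\begin{cases}z&\text{if }x=\theta,\\ A_t(\theta_t,x_t)&\text{if $t$ is the first position with }x_t\ne\theta_t.\end{cases}$$

**Definition 2.** A square binary matrix is *$k$-evasive* if its index set can be partitioned into more than $k$ groups so that:

- columns in the same group are identical;
- for any $k$ groups and any assignment of labels to them, some row whose index lies outside these groups takes the assigned labels on them.

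This is a variant of the extension properties studied for tournaments (Erdős, 1963; Graham & Spencer, 1971).

**Lemma 3.** *Let $\mathcal C=\mathcal C(A_1,\dots,A_\ell)$.*

1. *$|\mathcal C|=|I|$ and $M_{\rm td}(\mathcal C)\le2$.*
2. *Suppose each $A_t$ has at most $h$ distinct nonconstant rows. If $\mathcal C$ shatters a set of size $m\ge3$, then $2^m\le h+m+2$. In particular, if $d\ge3$ and $h\le2^d$, then $VCdim(\mathcal C)\le d$.*
3. *If each $A_t$ is $k_t$-evasive, then $M_{\rm sd}(\mathcal C)\ge k_1+\dots+k_\ell$.*

**Proof:** Only $c_\theta$ gives different labels to $(\theta,0)$ and $(\theta,1)$. This proves part 1.

For part 2, let $S$ be shattered, with $|S|=m\ge3$. The strings $x$ occurring in $S$ are not all equal. Let $u$ be their longest common prefix, and let $t$ be the next position. If $\theta$ does not begin with $u$, then $c_\theta$ is constant on $S$. If $\theta$ begins with $ui$, then $c_\theta$ gives the label $A_t(i,x_t)$ to every point of $S$ with $x_t\ne i$.

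Suppose that two points of $S$ have the same value $x_t=j$. They receive different labels only when $\theta$ begins with $uj$. This fixes the label of a third point with $x_t\ne j$, contradicting shattering. Thus the values $x_t$ are distinct on $S$.

Every realized labeling of $S$ is therefore constant, or the restriction of a row of $A_t$, or the restriction of row $i$ with the label changed at the unique point having $x_t=i$. There are at most $2+h+m$ such labelings. The last assertion of part 2 follows from $2^{d+1}>2^d+d+3$ for $d\ge3$.

For part 3, assign each point $(x,z)$ to the group of $x_1$. The adversary contradicts the first prediction made in a group, and repeats its answer on later queries in that group. It does so until $k_1$ groups have been queried, which costs the learner $k_1$ mistakes. It then chooses a row $i$ as in Definition 2.

All concepts with $\theta_1=i$ are consistent with the answers, and no point with $x_1=i$ has been queried. These concepts form a copy of $\mathcal C(A_2,\dots,A_\ell)$ on those points and agree with one another elsewhere. Induction on $\ell$ completes the proof. □

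**Theorem 1.** *For all $n\ge1$ and $d\ge3$ there is a class $\mathcal C$ with*
$$VCdim(\mathcal C)\le d,\qquad M_{\rm td}(\mathcal C)\le2,\qquad M_{\rm sd}(\mathcal C)\ge n,\qquad|\mathcal C|\le2^n(d+1)^{\lceil n/d\rceil}.$$

**Proof:** Let the matrix $P_k$ be indexed by the pairs $(i,\sigma)$, where $i\in[k+1]$ and $\sigma\in\{0,1\}^{k+1}$ has even weight. Set
$$P_k\big((i,\sigma),(j,\tau)\big)=\sigma_j.$$
It has order $(k+1)2^k$ and $2^k$ distinct rows. Group the indices by their first component. Any labeling of $k$ groups extends to an even-weight vector $\sigma$. If $i$ is the remaining group, row $(i,\sigma)$ realizes that labeling. So $P_k$ is $k$-evasive.

Write $n=k_1+\dots+k_\ell$ with $\ell=\lceil n/d\rceil$ and $1\le k_t\le d$, and apply Lemma 3 to $\mathcal C(P_{k_1},\dots,P_{k_\ell})$. □

**Example 1** (*Small dimensions*). The rows of $P_1$ are constant. Using it $n$ times gives $4^n$ concepts with $VCdim\le2$, $M_{\rm td}\le2$ and $M_{\rm sd}\ge n$.

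For dimension 3, take the Paley tournament on $\mathbb Z_7$, where $A(i,j)=1$ exactly when $j-i\in\{1,2,4\}$. On columns $0$ and $1$, rows $2,\dots,6$ read $00,10,01,10,11$. The automorphisms $z\mapsto az+c$, with $a\in\{1,2,4\}$, are transitive on unordered pairs. Hence $A$ is 2-evasive with singleton groups. Lemma 3 gives $7^\ell$ concepts with $VCdim\le3$ and $M_{\rm sd}\ge2\ell>0.71\log|\mathcal C|$. Thus the coefficient $0.63$ is improved for every $d\ge3$.

### 3.2. A saving for every class

We now bound $s(n,d)$ from below, taking it to be $\infty$ when no suitable class exists. Lemma 1 shows that each additional mistake at least doubles the required size. The next lemma shows that $4d$ additional mistakes require a further constant factor.

**Lemma 4.** *For all $n\ge0$ and $d\ge1$, we have $s(n+4d,d)\ge\frac98\,2^{4d}\,s(n,d)$.*

**Proof:** Put $K=4d$. Let $VCdim(\mathcal C)\le d$ and $M_{\rm sd}(\mathcal C)\ge n+K$. Give each subclass $U$ the weight
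$$\mu(U)=\frac{|U|}{2^K s(n,d)},$$
and suppose for a contradiction that $\mu(\mathcal C)<9/8$.

For $0\le t\le K$, call $U$ *$t$-hard* if $M_{\rm sd}(U)\ge n+K-t$. Repeated use of Lemma 1(2) shows that
$$U\text{ is $t$-hard}\quad\Longrightarrow\quad\mu(U)\ge2^{-t}.\tag{1}$$

We build a complete decision tree of depth $K$ whose nodes are subclasses $U_w$, indexed by binary strings $w$. The root is $\mathcal C$. Given a $t$-hard node $U_w$ with $|w|=t<K$, let $x_w$ be the first point along which both of its sides are $(t+1)$-hard. These sides are $U_{w0}$ and $U_{w1}$.

Define the *excess* $e(w)=\mu(U_w)-2^{-|w|}$. It is nonnegative by (1), it satisfies $e(w)=e(w0)+e(w1)$, and at the root it is less than $1/8$.

*Claim.* Let $1\le t<K$. Let $U$ and $U'$ be disjoint and $t$-hard, and suppose that $W=U\cup U'$ is $(t-1)$-hard with $\mu(W)<\frac52\,2^{-t}$. If both sides of $U$ along $y$ are $(t+1)$-hard, then so are both sides of $U'$, and both sides of $W$ are $t$-hard.

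To prove the claim, put $a=2^{-t}$. Each side of $W$ contains a side of $U$, and so has weight at least $a/2$. Each therefore has weight less than $2a$, and by (1) neither is $(t-1)$-hard. By Lemma 1(1), both are $t$-hard. Consequently each has weight at least $a$, and hence less than $3a/2$.

If the sides of $U'$ were not both $(t+1)$-hard, Lemma 1(1) would make one of them $t$-hard. The corresponding side of $W$ would then have weight at least $a+a/2$, which is impossible. This proves the claim.

For $w\in\{0,1\}^K$, let $w|t$ be its prefix of length $t$, and let $w^i$ be $w$ with bit $i$ flipped. Call $(w,i)$ *good* if
$$e(w|t)+e(w^i|t)<2^{-t-1}\qquad\text{for all }i\le t<K.\tag{2}$$

Fix $i$. For each $w$ such that $(w,i)$ is not good, take the shortest prefix $w|t$ at which (2) fails. None of these prefixes properly extends another, and they come in pairs $\{w|t,\,w^i|t\}$. Such a pair covers a fraction $2^{1-t}$ of all strings, which is at most four times its total excess. The excesses of all these prefixes sum to less than $1/8$. So $(w,i)$ is good for more than half of the strings $w$.

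Next, if $(w,i)$ is good, then the leaves $w$ and $w^i$ are neighbors. Their paths share the first $i$ queried points. Put $W_t=U_{w|t}\cup U_{w^i|t}$. The class $W_i=U_{w|(i-1)}$ is $(i-1)$-hard.

Suppose that $W_t$ is $(t-1)$-hard, where $i\le t<K$. By (2), the claim applies to its two parts in either order. The same points therefore split the two parts into $(t+1)$-hard sides, so $x_{w|t}=x_{w^i|t}$. Moreover, $W_{t+1}$ is a side of $W_t$ along this point, so it is $t$-hard. By induction, the two paths query the same points throughout.

There are more than $K2^{K-1}$ good pairs $(w,i)$. They give more than $K2^{K-2}=d2^K$ pairs of neighbors among the $2^K$ leaves, all of which are nonempty. This contradicts Lemma 2. □

**Theorem 2.** *For all $n\ge0$ and $d\ge1$, we have $s(n,d)\ge2^n(9/8)^{\lfloor n/(4d)\rfloor}$. Consequently, every nonempty class of VC-dimension at most $d$ satisfies*
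$$M_{\rm sd}(\mathcal C)\le\Big(1-\frac1{25d}\Big)\log|\mathcal C|+1.$$

**Proof:** Apply Lemma 4 $\lfloor n/(4d)\rfloor$ times, and use $s(m,d)\ge2^m$ for the remainder. Since $\log(9/8)>1/6$, taking $n=M_{\rm sd}(\mathcal C)$ gives $\log|\mathcal C|\ge(1+\frac1{24d})n-\frac16$. The second assertion follows. □

### 3.3. Classes over small domains

The classes of Theorem 1 have more points than concepts. To use fewer points, we let each point serve in many branches of the recursion. The adversary then has to carry some of its earlier answers from one level to the next.

**Theorem 3.** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. If $d\ge1/\gamma$ and $2d\le N\le2^{2^{\gamma d}}$, then some class on $N$ points has VC-dimension at most $d$ and*
$$M_{\rm sd}\ge\Big(\frac12-\varepsilon\Big)\,d\log\frac Nd.$$

**Proof:** Fix an integer $q\ge10$, large in terms of $\varepsilon$, and put $p=1/q$ and $\beta=p^2/8$. We take $\gamma\le\beta/2$ so small that $d$ is large in terms of $q$. Set
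$$k=\Big\lfloor\frac{(1-2p)pd}{2\ln2}\Big\rfloor,\qquad r=qk,\qquad b=\lceil2^{(1+p)k}\rceil,\qquad\ell=\Big\lfloor(q-1)\ln\frac Nd\Big\rfloor.$$
Then $r<0.73d$, and
$$\log\Big(b\,(1-p/2)^{(1-\beta)d}\Big)\le1-\frac{(p-\beta)pd}{2\ln2}\le-2\beta d.\tag{3}$$

Take a complete $b$-ary tree of depth $D=\ell+\lceil q\ln d\rceil$. At every node other than the root, give each point an independent symbol: $0$ or $1$ with probability $p/2$ each, and $*$ otherwise. A point is *open* at a node if all its symbols on the path to that node are $*$. Otherwise it is *closed*, and its label is the first symbol on the path that is not $*$. Each leaf defines a concept, with the points still open labeled $0$. We establish two properties, each of which holds with probability tending to 1 as $d\to\infty$.

*(a) Let $v$ be an internal node with $a$ open points, and let $Q$ be a labeled set of at most $r$ of them. Then some child of $v$ closes exactly $\lceil p|Q|\rceil$ points of $Q$, gives them their prescribed labels, and has at least $(1-p)a-2$ open points.*

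Condition on the path to $v$, fix a child, and write $|Q|=qj+j'$ with $0\le j'<q$.

- Exactly $j$ of the first $qj$ points of $Q$ close with probability at least $1/(r+1)$, since $j$ is the mode.
- If $j'>0$, exactly one of the other $j'$ points closes with probability at least $p(1-p)^{q-1}\ge p/3$.
- Given this, all the labels are right with probability at least $2^{-k}$.
- With probability at least $1/2$, at least $\lfloor(1-p)(a-|Q|)\rfloor$ points outside $Q$ stay open, since a binomial median is at least the integer part of the mean.

By independence, all $b$ children fail with probability at most $\exp(-p2^{pk}/(6(r+1)))$. There are at most $b^D(2N+1)^r=\exp(O_q(d2^{\gamma d}))$ pairs $(v,Q)$. As $pk\ge\beta d\ge2\gamma d$, a union bound proves (a).

*(b) No set of $d$ points is shattered.*

Fix such a set $S$, and let $z(v)$ be the number of its points closed at $v$. Call $v$ *light* if $z(v)<\beta d$. To each child $u$ of a light node assign the cost
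$$\kappa(u)=\min\{1,2^{\beta d-z(u)}\},$$
and give all other nodes cost $0$. Let $Z_v$ be the total cost of the proper descendants of $v$.

We claim that $\mathbb E\,e^{Z_v}\le2$, conditionally on any symbols on the path to $v$. If $v$ is a leaf or is not light, then $Z_v=0$. Otherwise, assume the claim for the children of $v$. Considering separately whether a child $u$ is light, we get
$$\mathbb E\,e^{\kappa(u)+Z_u}\le1+(2e-1)\,\mathbb E\,\kappa(u).$$
At least $(1-\beta)d$ points of $S$ are open at $v$, so $\mathbb E\,\kappa(u)\le2^{\beta d}(1-p/2)^{(1-\beta)d}$. The subtrees of the children are conditionally independent. Hence (3) gives $\mathbb E\,e^{Z_v}\le\exp(5\cdot2^{-\beta d})\le2$, proving the claim.

By Markov's inequality, $Z_{\rm root}\ge2^{\beta d}$ has probability at most $2\exp(-2^{\beta d})$. There are at most $N^d\le\exp(d2^{\gamma d})$ choices of $S$, so we may assume that $Z_{\rm root}<2^{\beta d}$ for all of them.

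On each path from the root, mark the first node that is not light, or the leaf if every node is light. The leaves under a marked node $u$ realize at most $2^{(1-\beta)d}\kappa(u)$ labelings of $S$. Summing over the marked nodes gives fewer than $2^d$ labelings. This proves (b).

Fix a class with both properties. The adversary walks down the tree, choosing children by (a). At every depth up to $\ell$, the number of open points is then at least $(1-p)^\ell N-2q\ge d-2q\ge r$.

On arrival at a node, at most $r-k$ open points have been queried. The adversary answers closed points by their labels. It contradicts every prediction on an open point until exactly $r$ open points have been queried. It then applies (a) to these points and its answers, and moves to the resulting child. This forces at least $k$ mistakes and leaves $r-k$ queried points open.

At depth $\ell$, the adversary applies (a) repeatedly to the queried points that are still open, without taking new queries. Their number is multiplied by at most $1-p$ at each step, so none remains at depth $D$. The leaf reached is consistent with every answer. The number of mistakes is at least
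$$k\ell\ge\Big(\frac{(1-2p)pd}{2\ln2}-1\Big)(q-3)\ln\frac Nd\ge\Big(\frac12-\varepsilon\Big)d\log\frac Nd.\qquad\square$$

## 4. Comparison with teacher-directed learning

Ben-David & Eiron (1998) showed that $M_{\rm sd}$ is not bounded in terms of $M_{\rm td}$. For fixed $M_{\rm td}$, their classes force about $\log_3N$ mistakes on $N$ points. Theorem 1 shows that $M_{\rm td}=2$ already allows an unbounded gap.

The value 2 is the least possible. If $M_{\rm td}=1$, each concept is identified by a single labeled point. A learner that queries these points, predicting the opposite labels, knows the target after its first mistake. We now find the exact growth rate for every larger value.

**Theorem 4.** *Fix $t\ge2$. The largest value of $M_{\rm sd}$ among classes on $N$ points with $M_{\rm td}\le t$ lies between $t\log N-O_t(\log\log N)$ and $t\log N+t$.*

**Proof:** Each concept is identified by a list of $t$ labeled points, with repetitions allowed. Hence $|\mathcal C|\le(2N)^t$, and Halving gives the upper bound.

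For the lower bound, let $n\ge1$ and $L=\lceil2^{n/t}\rceil$. Fix an injection $\sigma\mapsto(a_1(\sigma),\dots,a_t(\sigma))$ from $\{0,1\}^n$ to $[L]^t$. The domain consists of $n+1$ blocks, each a $t\times L$ array. For a block $i$ and $\sigma\in\{0,1\}^n$, define $c_{i,\sigma}$ as follows.

- On the other $n$ blocks it is constant, with values $\sigma_1,\dots,\sigma_n$ in order.
- In row 1 of block $i$ it is $0$ at position $a_1(\sigma)$ and $1$ elsewhere.
- In each row $j\ge2$ of block $i$ it is $1$ at position $a_j(\sigma)$ and $0$ elsewhere.

The $t$ exceptional points identify $c_{i,\sigma}$. They carry both labels, so they determine the unique nonconstant block, and their positions then determine $\sigma$.

The adversary contradicts the first prediction in each of the first $n$ blocks that the learner enters, and keeps those blocks constant. Its answers agree with some $c_{i,\sigma}$, where $i$ is the remaining block. So $M_{\rm sd}\ge n$.

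For large $N$, the choice $n=\lfloor t\log(N/(4t^2\log N))\rfloor$ uses $(n+1)tL\le N$ points. Any remaining points are labeled $0$ by all concepts. □

## 5. Randomized self-directed learning

Let $R_{\rm sd}(\mathcal C)$ be the least worst-case expected number of mistakes of a randomized self-directed learner, where the target is fixed before the learner tosses its coins. By the minimax theorem, it equals the maximum, over distributions on $\mathcal C$, of the expected cost of the best deterministic learner.

Let $h$ be the binary entropy function. Predicting the likelier label of a point errs with some probability $p\le1/2$ and reveals $h(p)\ge2p$ bits. This comparison, used by Haussler, Kearns, & Schapire (1994), gives $R_{\rm sd}(\mathcal C)\le\frac12\log|\mathcal C|$. We determine the order of the improvement that the VC-dimension guarantees.

**Theorem 5.**

1. *For every $d\ge3$ there are arbitrarily large classes with $VCdim\le d$, $M_{\rm td}\le2$ and $R_{\rm sd}(\mathcal C)\ge(\frac12-\frac8d)\log|\mathcal C|$.*
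2. *For every $d\ge1$, every nonempty class with $VCdim\le d$ has $R_{\rm sd}(\mathcal C)\le(\frac12-\frac1{722d})\log|\mathcal C|+1$.*

### 5.1. The lower bound

A *halving tree* has root $\mathbb F_2^d$ and splits each affine subspace of positive dimension into two parallel affine halves. Given such a tree and a map $\pi:\mathbb F_2^d\to\mathbb F_2^d$, let $Y(\sigma)$ be the number of depths $j\in[d]$ for which $\langle\cdot,\pi(\sigma)\rangle$ is constant on the depth-$j$ node containing $\sigma$. These depths form a final segment of $[d]$.

**Lemma 5.** *There is a map $\pi$ such that, in every halving tree, the average of $Y(\sigma)$ is less than $8$.*

**Proof:** Put $b=2^d$, and choose the values of $\pi$ independently and uniformly. In a fixed tree the variables $Y(\sigma)$ are independent, and $\Pr[Y(\sigma)\ge y]\le2^{1-y}$. Therefore
$$\mathbb E\,2^{Y(\sigma)/2}\le\sum_{y\ge1}2^{-y/2}<4.$$
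By Markov's inequality, $\sum_\sigma Y(\sigma)\ge8b$ has probability less than $4^b2^{-4b}=4^{-b}$. The number of halving trees is at most $\prod_{u=1}^d(2^u)^{2^{d-u}}\le4^b$, so a union bound applies. □

**Proof of Theorem 5, part 1:** Let $A(\sigma,\tau)=\langle\sigma,\pi(\tau)\rangle$, and let $\mathcal C=\mathcal C(A,\dots,A)$ with $\ell$ levels. Lemma 3 gives $\log|\mathcal C|=d\ell$, $VCdim\le d$ and $M_{\rm td}\le2$.

Fix a deterministic learner, extended arbitrarily to inconsistent answer sequences, and draw the target $c_\theta$ uniformly. Charge a mistake at $(x,z)$ to level $t$ if $x$ and $\theta$ first differ at $t$. It suffices to show that each level has expected charge at least $d/2-8$.

Fix $t$ and all coordinates of $\theta$ except $\sigma=\theta_t$. Call $(x,z)$ *relevant* if $x$ and $\theta$ agree before position $t$. The labels of the other points do not depend on $\sigma$. Consider an ideal run in which every relevant point is answered by $\langle\sigma,\pi(x_t)\rangle$. It agrees with the real run until a relevant point with $x_t=\sigma$ is queried.

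In the ideal run, the values of $\sigma$ consistent with the answers form an affine subspace. Each query either leaves it unchanged or halves it. After the run ends, append linear queries with arbitrary predictions until $\sigma$ is determined. This yields a halving tree. The expected number of mistakes on its $d$ halving queries is $d/2$.

Once a relevant point with $x_t=\sigma$ has been queried, $\langle\cdot,\pi(\sigma)\rangle$ is constant on the current subspace. Such a point is queried before the appended part begins, since the learner queries every point. So the first $d-Y(\sigma)$ halving queries all precede the first such query. They also occur in the real run, and their mistakes are charged to level $t$. The expected charge is at least $d/2-\mathbb E\,Y(\sigma)\ge d/2-8$. □

### 5.2. The upper bound

We adapt the exchange argument of Lemma 4 to a distribution $\mu$ on $\mathcal C$. A *cell* is a nonempty set consisting of all concepts in the support of $\mu$ that agree with some labeled points. It carries the conditional distribution.

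A *phase* starts in a cell, makes some queries, and stops. Its *profit* is $H-2M+F$, where $H$ is the entropy of the answers, $M$ is the expected number of mistakes, and $F$ is the probability of stopping in a one-element cell. A cell is *profitable* if it admits a phase that makes at most one mistake and has profit at least $1/6$.

A point is *balanced* in a cell if both labels have probability above $0.4$. It is *lopsided* if one label has probability below $0.1$.

**Lemma 6.** *Let $W$ be a cell that is not profitable.*

1. *Every point is balanced or lopsided in $W$, and some point is balanced.*
2. *Suppose that $x$ is balanced in $W$ and neither side of $W$ along $x$ is profitable. Then these two sides have the same balanced points. If $y$ is one of them, then $x$ is not lopsided in either side of $W$ along $y$.*

**Proof:** By concavity and evaluation at the endpoints, $h(p)-2p\ge1/6$ on $[0.1,0.4]$. So a point that is neither balanced nor lopsided would make $W$ profitable with one query.

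Suppose that all points are lopsided. Query them in order, predicting their likelier labels in $W$. Stop at the first mistake, or as soon as the points processed have a total error probability $p\ge0.1$. If this threshold is ever reached, then $p<0.2$ and the profit is at least $h(p)-2p\ge1/6$. Otherwise $F\ge0.9$ and $H\ge2M$. In both cases $W$ would be profitable. This proves part 1.

For part 2, suppose that $y$ is balanced in one side along $x$ and lopsided in the other. Consider the label of $y$ that is rare in the latter side. Its probability in $W$ is above $0.4^2$ and below $0.6^2+0.4\cdot0.1=0.4$, contradicting part 1.

Finally, suppose that $y$ is balanced in both sides. Given either label of $y$, each label of $x$ has probability at least $0.16/(0.16+0.36)>0.1$. □

**Lemma 7.** *If $VCdim(\mathcal C)\le d$, then every cell admits a phase with at most $6d$ mistakes and profit at least $1/30$.*

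**Proof:** Condition $\mu$ on the cell and put $K=5d$. Let $T$ be the decision tree that always queries the first balanced point, stopping at profitable cells and at depth $K$.

For $i\in[K]$ we define a procedure $T_i$ that postpones the $i$th query of $T$. It follows $T$ for $i-1$ queries, and stops if it meets a profitable cell. Otherwise, let $x$ be the point that $T$ would query next. With $W$ denoting the current cell, $T_i$ repeatedly applies the first applicable rule below.

1. If $W$ is profitable, stop.
2. If a side of $W$ along $x$ is profitable, query $x$ and stop.
3. If $K-1$ queries have been made, stop.
4. Query the first point that is balanced in the two sides of $W$ along $x$.

By induction and Lemma 6, $x$ is balanced in $W$ whenever rule 1 does not apply, and rule 4 is well defined. By the same induction, the two sides of $W$ along $x$ are always nodes of $T$, whose paths query the same points and differ only in answer $i$.

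Let $q_i$ be the probability that $T_i$ stops by rule 3. A cell $W$ where this happens is the union of two neighboring leaves $U,U'$ of $T$, each of probability above $0.4\,\mu(W)$. Each pair of neighbors arises at most once over all $i$. Apply Lemma 2 to the leaves of probability greater than $\lambda$, and integrate over $\lambda>0$. This gives
$$\sum_{i=1}^Kq_i\ \le\ \frac52\sum_{\text{neighbors }\{U,U'\}}\min\{\mu(U),\mu(U')\}\ \le\ \frac52\,d.$$
Hence $q_i\le1/2$ for some $i$. This $T_i$ ends in a profitable cell with probability at least $0.4\cdot\frac12=\frac15$.

The required phase runs $T_i$, always predicting the likelier label. If it ends in a profitable cell, it then runs the phase of that cell. Every query of $T_i$ contributes a nonnegative amount to $H-2M$, so by the chain rule for entropy the profit is at least $\frac15\cdot\frac16$. There are at most $K+1\le6d$ mistakes. □

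**Proof of Theorem 5, part 2:** Given $\mu$, run the phases of Lemma 7 until the cell has one element. No mistakes are needed after that. The process terminates, because a phase of positive profit in a larger cell has $H>0$ and so shrinks the cell.

Let $P$ be the expected number of phases and $M$ the expected total number of mistakes. In expectation, the entropies of the phases add up to the entropy of $\mu$, and their terms $F$ add up to at most 1. Thus
$$\frac M{180d}\le\frac P{30}\le\log|\mathcal C|-2M+1.$$
Solving for $M$ and applying the minimax theorem gives the bound. □

## 6. Conclusions and open problems

A bounded VC-dimension saves a self-directed learner a constant fraction of the Halving bound, and this fraction can be nearly as small as $1/d$. For randomized learners we have shown that the guaranteed fraction is $\Theta(1/d)$. For deterministic learners our bounds on it differ by a factor of order $\log d$.

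**Open Problem 1.** *Is $\log s(n,d)=n+\Theta(\frac{n\log d}d)$ when $n$ is large compared with $d$?*

In terms of the size of the domain, we have found the leading constant for a given teacher-directed complexity. For a given VC-dimension, a factor of 2 remains, and Theorem 3 covers only a range of $N$.

**Open Problem 2.** *Do all classes of VC-dimension $d$ on $N$ points satisfy $M_{\rm sd}\le(\frac12+o(1))\,d\log(N/d)$ as $d$ and $N/d$ tend to infinity?*
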